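# THE EVALUATION COMPLEXITY OF NONCONVEX OPTIMIZATION WITH INCOMPLETE HESSIAN INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many evaluations of $u$ and $\nabla u$ are needed to find an $\epsilon$-stationary point of $k+u$ when $k$ is completely known and the Hessian of $u$ is unavailable. Suppose that $u$ depends on $r$ variables, $\|\nabla^2u\|\le L$, the two Hessians have Lipschitz constants $\rho_k$ and $\rho_u$, and the initial objective gap is at most $\Delta$. With $\rho=\rho_k+\rho_u$, the answer is

$$\mathcal N=\min\left\{\frac{L\Delta}{\epsilon^2},\ \frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}},\ r+\frac{(r\rho_u)^{1/2}\Delta}{\epsilon^{3/2}},\ r+\frac{(r\rho_u)^{1/3}\rho^{1/6}\Delta}{\epsilon^{3/2}}\right\},$$

provided that $r$ and $\rho^{1/2}\Delta\epsilon^{-3/2}$ exceed a fixed polylogarithmic function of $\mathcal N$. A deterministic structured algorithm attains this bound, and the lower bound holds for all randomized algorithms. In particular, the nonlinearity of a term that is free to evaluate forces additional evaluations of the other term. The main tool is a family of quadratic functions that reveal their structure slowly in a dimension nearly proportional to the number of evaluations.

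**Key words.** incomplete Hessian, structured quasi-Newton, oracle complexity, nonconvex optimization, randomized lower bounds

**AMS subject classifications.** 90C60, 90C26, 90C53, 68Q17

## 1. Introduction and motivation.

We study the problem of finding an *$\epsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$, of

$$f(x)=k(x)+u(x),\qquad x\in\mathbb R^n. \tag{1}$$

The term $k$ and its Hessian $K$ are known. The term $u$ depends on $r\le n$ variables. A costly simulation supplies its value and gradient but not its Hessian $U$.

Petra, Chiang, and Anitescu [11] proposed structured BFGS methods for (1), motivated by power grid models in which the simulation dominates the cost. They proved local superlinear convergence and an iteration bound of $r+1$ for strongly convex quadratics. They also observed considerable gains on nonlinear problems with small $r$.

This raises the question of how much the known term can help *any* algorithm. Is the cost governed by $r$ rather than $n$, and by which power of $r$? Does $k$ drop out of the count if all work with it is free?

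The goal of this work is to answer these questions for worst-case global complexity. Under the assumptions in the abstract, including the two polylogarithmic thresholds, the optimal number of evaluations is $\mathcal N$ up to polylogarithmic factors. It depends on neither $n$ nor $\|K\|$, but it does depend on $\rho_k$.

If $U$ were available, $O(1+\rho_u^{1/2}\Delta\epsilon^{-3/2})$ evaluations would suffice for every $k$, as in cubic regularization [9]. When the terms containing $L$ are inactive, our result says that the missing Hessian costs an additive $r$ and multiplies $\rho_u^{1/2}\Delta\epsilon^{-3/2}$ by

$$r^{1/3}\ \text{ if }\rho_k\le\rho_u,\qquad r^{1/3}(\rho_k/\rho_u)^{1/6}\ \text{ if }\rho_u\le\rho_k\le r\rho_u,\qquad r^{1/2}\ \text{ if }\rho_k\ge r\rho_u. \tag{2}$$

In section 2 we give the algorithm. Section 3 proves the lower bound, which is our main contribution. The usual way to defeat randomized algorithms hides each new direction in a region where the objective is flat [4]. This cannot be done on short length scales when $\rho_u\ll\rho_k$, because $u$ is then almost quadratic. We instead hide a long sequence of vectors in a noisy quadratic form and let $k$ remove the noise. We then place the form in the kernel of a random matrix, which makes each vector costly to extract. A recursive counter keeps the dimension small.

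The upper bound combines known techniques. For a single term, the rate $\epsilon^{-7/4}$ appears in [3]. Adil, Bullins, Sidford, and Zhang [1] extended it to approximate Hessians, which essentially gives the second entry of $\mathcal N$, and obtained the rate $r^{1/3}\epsilon^{-3/2}$. The rate $r^{1/2}\epsilon^{-3/2}$ comes from lazy Hessian updates [5, 6]. Our inner iteration is a preconditioned relative of capped conjugate gradients [12].

Lower bounds have also been investigated. For $k=0$ and unrestricted dimension, Zhou [17] proved that $\epsilon^{-7/4}$ is optimal for deterministic algorithms, and Zhang et al. [16] did so for randomized ones. Wu et al. [15] proved randomized lower bounds on the tradeoff between gradient and Hessian queries to a single function, including a dimension-dependent regime. We claim no priority for the exponents when $k=0$. Hamaguchi, Marumo, and Takeda [8] showed that deterministic algorithms need $\Omega(\epsilon^{-2})$ evaluations of a quadratic in the presence of a nonsmooth convex term. To the best of our knowledge, the joint dependence on $r$, $L$, $\rho_u$, and $\rho_k$, including the middle regime of (2), is new. Our proof borrows chains and bounded query maps from [4], truncated likelihood ratios from [13], and Gaussian conditioning from [2].

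*Notation.* Norms are Euclidean or the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projector onto $V$ is $P_V$. The letter $C$ denotes absolute constants. Auxiliary symbols are local to their section.

## 2. A structured algorithm.

We work under the following assumptions, with $L,\Delta,\epsilon>0$.

ASSUMPTION 1. *The function $u\in C^2$ depends only on the first $r$ coordinates, $\|U\|\le L$, and $U$ is $\rho_u$-Lipschitz.*

ASSUMPTION 2. *The function $k\in C^2$ has a $\rho_k$-Lipschitz Hessian, $\rho:=\rho_k+\rho_u>0$, and $f(x_0)-\inf f\le\Delta$.*

An algorithm knows $k$, $x_0$, and the constants. It chooses arbitrary points adaptively and receives the exact values of $u$ and $\nabla u$. All other work is free. Let $\mathrm{Comp}$ be the least $N$ for which some randomized algorithm has the following property: on every such problem, with probability at least $1/2$, one of its first $N$ evaluation points is $\epsilon$-stationary.

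Set

$$\mu=\sqrt{\rho\epsilon},\quad \mathcal T=\frac{\mu\Delta}{\epsilon^2},\quad \lambda_L=\min\{L,\sqrt{L\mu}\},\quad \lambda_r=\min\{(r\rho_u\epsilon)^{1/2},(r\rho_u\epsilon\mu)^{1/3}\}.$$

Then

$$\mathcal N=\min\{\lambda_L\Delta/\epsilon^2,\ r+\lambda_r\Delta/\epsilon^2\}. \tag{3}$$

**2.1. One step.** As in [11], we use the exact Hessian $K$ and a symmetric approximation $A$ of $U$.

LEMMA 3. *Let $\delta>0$. Put $R=\epsilon/(2\delta)$ if $\delta\le\mu$ and $R=\epsilon/(8\mu)$ otherwise. Suppose that $\|A-U\|\le\delta$ within distance $R$ of $x$. One can find either an $\epsilon$-stationary point or a step of length at most $R$ that decreases $f$ by at least $\epsilon R/32$, using*

(i) *one evaluation if $\delta\le\mu$;*

(ii) *at most $C\sqrt{\delta/\mu}\,\log(2\delta/\mu)$ evaluations if $\delta>\mu$.*

*Proof.* (i) Minimize $k(x+s)+\nabla u(x)^Ts+\frac12s^TAs+\frac\epsilon2\|s\|$ over $\|s\|\le R$. An interior minimizer has $\|\nabla f(x+s)\|\le\epsilon/2+\delta R=\epsilon$. A minimizer on the boundary decreases $f$ by at least $\epsilon R/2-\delta R^2/2=\epsilon R/4$.

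(ii) We form Hessian products along successive orthonormal vectors by differencing $\nabla u$. In each product, we overwrite the components along earlier vectors with the values required by symmetry. For a small enough difference step, the results are exact products with a symmetric $H$ satisfying $\|H-\nabla^2f(x)\|\le\mu/8$. (Complete the unobserved block with that of the true Hessian.)

Write $g=\nabla f(x)$, $B=K(x)+A$, and $H'=H+2\mu I$. Then $\|H-B\|\le2\delta$, and for $\|s\|\le2R$,

$$\|\nabla f(x+s)-g-Hs\|\le\tfrac\mu4\|s\|,\qquad f(x+s)-f(x)\le g^Ts+\tfrac12s^THs+\tfrac\mu8\|s\|^2. \tag{4}$$

If a unit vector $v$ has $v^THv\le-\mu$, one of the steps $\pm Rv$ decreases $f$ by at least $\mu R^2/4=\epsilon R/32$. This handles the case in which $B$ has an eigenvalue at most $-3\delta$.

Otherwise $P=B+4\delta I$ satisfies $P\succeq\delta I$ and $0\preceq P-H'\preceq6\delta I$. If $g^TP^{-1}g\ge\delta R^2$, shorten $-P^{-1}g$ to a step with $s^TPs=\delta R^2$. By (4), it decreases $f$ by at least $\delta R^2/2$.

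In the remaining case, compute $H$ on the Krylov space $V$ of order $t+1$ generated by $P^{-1}H'$ and $P^{-1}g$. We may assume that $V$ contains no unit vector with $v^THv\le-\mu$. As forms on $V$, we then have $\mu I\preceq H'\preceq P\preceq7(\delta/\mu)H'$.

Let $s$ be the $t$th preconditioned conjugate gradient iterate for $H's=-g$, and let $z=g+H's$. Since $P^{-1}z\in V$, the classical estimate [10, Chapter 5], applied on $V$, gives $\|P^{-1}z\|\le\mu R/(6\delta)$ for $t=\lceil C\sqrt{\delta/\mu}\log(2\delta/\mu)\rceil$.

If $\|s\|\ge R$, the identity $g^Ts=-s^TH's$ shows that $Rs/\|s\|$ decreases $f$ by at least $\mu R^2/2$. Otherwise put $s'=s-P^{-1}z$. Then $\|s'\|\le2R$, and $g+H's'=(P-H')P^{-1}z$ has norm at most $\mu R$. Hence (4) gives $\|\nabla f(x+s')\|\le6\mu R<\epsilon$. ∎

**2.2. Global complexity.** The algorithm repeats this step and occasionally renews $A$.

THEOREM 4. *Under Assumptions 1–2, if $\mathcal T\ge1$, a deterministic algorithm finds an $\epsilon$-stationary point in at most $C(1+\mathcal N)\log(2+\mathcal N)$ evaluations.*

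*Proof.* There are at most $32\Delta/(\epsilon R)$ decreasing steps, of total length at most $32\Delta/\epsilon$. With $\lambda=\min\{\delta,\sqrt{\delta\mu}\}$, all the steps cost at most $C(1+\lambda\Delta/\epsilon^2)\log(2+\lambda/\mu)$ evaluations. Moreover, $\lambda/\mu\le\lambda\Delta/\epsilon^2$. Taking $A=0$ and $\delta=L$ gives the first entry of (3).

For the second entry, we may assume $\rho_u>0$, since otherwise $r+1$ evaluations determine $u$. Take $\delta=\max\{\lambda_r,\lambda_r^2/\mu\}$. Then $\lambda=\lambda_r=r\rho_u\epsilon/\delta$ and $\rho_uR\le\delta/2$. Compute $A$ to accuracy $\delta/4$ from $r$ gradient differences. Renew it whenever the iterate is farther than $\delta/(4\rho_u)$ from the last renewal point. The hypothesis of Lemma 3 holds throughout, and the renewals cost at most $r(1+C\rho_u\Delta/(\delta\epsilon))=r+C\lambda_r\Delta/\epsilon^2$. ∎

## 3. A lower bound for randomized algorithms.

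Let $\ell$ be an integer larger than an absolute constant. We use parameters

$$\ell\ll1/\tau\ll\Theta\ll\Lambda\ll\Gamma\ll1/\vartheta\ll1/\eta\ll\kappa,$$

each of which is the $C_0$th power of its predecessor, for a sufficiently large absolute integer $C_0$. The notation $\operatorname{poly}(t)$ means a quantity bounded by $t^C$, with $C$ independent of $C_0$. We prove the following normalized statement and rescale it in section 3.5.

PROPOSITION 5. *Let $m\ge1$ be an integer. Let $S\ge\kappa$ and $Q\ge1$ be powers of two with $(mSQ)^2\le2^\ell$. There is a random pair of $C^\infty$ functions $k,u$ in at most $\kappa mS$ variables such that*

$$\|\nabla^2k\|,\|\nabla^3k\|\le\kappa,\quad \|\nabla^2u\|\le\kappa m^2,\quad \|\nabla^3u\|\le\frac{\kappa m^2}{S},\quad f(0)-\inf f\le\kappa SQ. \tag{5}$$

*If $Q=1$, then $u$ is quadratic. Any algorithm that knows $k$ reaches a $(1/\kappa)$-stationary point within $mSQ$ evaluations with probability at most $1/4$.*

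The construction has $Q$ stages. Each stage hides about $S$ vectors, and finding them costs at least $m$ evaluations per vector on average.

Fix a nondecreasing $C^\infty$ function $g_0$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. On any Euclidean space define

$$\chi(x)=1-g_0(\|x\|/40),\qquad \sigma(x)=\chi(x)x,\qquad \nabla\pi(x)=g_0(\|x\|/4)x,\quad\pi(0)=0.$$

Thus $\|\sigma\|\le20$, and $\sigma(x)=x$ for $\|x\|\le10$. The gradient $\nabla\pi(x)$ vanishes for $\|x\|\le1$ and equals $x$ for $\|x\|\ge2$. The derivatives of $\chi$ and $\sigma$ through order three, and those of $\pi$ of orders two and three, have dimension-free bounds.

Put $\phi_t(a)=a\,g_0(a/(2t))$. This nondecreasing function vanishes for $a\le t/2$ and equals $a$ for $a\ge t$.

Finally, let $g=1-(1-g_0^\ell)^\ell$. It has the same flat regions as $g_0$, and its first three derivatives are $\operatorname{poly}(\ell)$. The inequality $t^{\ell-1}\le2(t^\ell+2^{-\ell})$ on $[0,1]$ gives

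$$0\le g'\le C\ell^2\left(\min\{g,1-g\}+2^{-\ell}\right). \tag{6}$$

**3.1. A counter with few registers.** Take a complete binary tree of height $H$, where $1\le H\le\ell$. A leaf $e$ carries a variable $\beta_e$ and a reward $R_e$. An internal node $p$, with children $p0$ and $p1$, carries variables $\alpha_p$ and $\beta_p$.

Order the variables recursively: those of the subtree $p0$, then $\alpha_p$, then those of the subtree $p1$, then $\beta_p$. Denote the resulting list by $a_1,\dots,a_T$, where $T=3\cdot2^H-2$.

A *register* consists of all the $\alpha$ variables of one height, or all the $\beta$ variables of one height. There are $2H+1$ registers. A register $j$ of height $h$ has weight $w_j=2^h$. We write $j(i)$ for the register of $a_i$, and $i\in j$ when $j(i)=j$. The variable $a_T$ is alone in its register.

Fix $\delta\in(0,1]$ and put $\bar G_h=(12h+2)2^h$. Let $G_e=R_e$. For $p$ of height $h$, with $w=2^h$, let

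$$\begin{aligned}G_p={}&(1-g(\alpha_p))\left[G_{p0}+\delta w\,g(\beta_{p0})(2+\alpha_p)\right]\\&+g(\alpha_p)\left[\bar G_{h-1}+4w+G_{p1}+\delta w\,g(\beta_{p1})(2+\beta_p)\right]+w\,g(2\alpha_p)(2+\alpha_p).\end{aligned} \tag{7}$$

The function at the root is $G=G^\circ+\sum_e\omega_eR_e$, where $G^\circ$ does not involve the rewards. The weight $\omega_e$ is the product of the factors $g(\alpha_p)$ or $1-g(\alpha_p)$ along the path to $e$, so $\sum_e\omega_e=1$. If the variables of internal nodes lie in $[-20,20]$, then

$$|\partial G/\partial\beta_e|\le C\delta\ell^2\omega_e. \tag{8}$$

LEMMA 6. *Suppose that the variables of internal nodes lie in $[-2,2]$, the rewards lie in $[0,2]$, and $a_T\le1/2$. There is an index $i$ with $a_i\le1/2$ for which one of the following holds:*

(a) *$a_i$ belongs to an internal node, $a_i>1/4$, and $\partial_iG\ge w_{j(i)}$;*

(b) *$a_i$ belongs to an internal node, $a_{i-1}\ge1/2$, $\partial_iG\ge\delta w_{j(i)}$, and all $\partial_i\omega_e$ vanish;*

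(c) *$a_i=\beta_e$ for a leaf with $\omega_e=1$, $\partial_iG\ge0$, and either $i=1$ or $a_{i-1}\ge1/2$.*

*The derivatives of $G$ and of all $\omega_e$ with respect to the other variables in $j(i)$ vanish.*

*Proof.* By induction, $0\le G_p\le\bar G_h$, and the second bracket in (7) is at least the first. Hence all partial derivatives are nonnegative.

Walk down from the root, maintaining that the current node $p$ has $\beta_p\le1/2$ and that $G_p$ has coefficient one in $G$.

- If $1/4<\alpha_p<1/2$, the last term of (7) gives (a).
- If $\alpha_p\le1/4$ and $\beta_{p0}>1/2$, then (b) holds for $\alpha_p$.
- If $\alpha_p\ge1/2$ and $\beta_{p1}>1/2$, then (b) holds for $\beta_p$.
- Otherwise move to $p0$ if $\alpha_p\le1/4$, and to $p1$ if $\alpha_p\ge1/2$.

On reaching a leaf we obtain (c), since its predecessor in the list, if any, is the variable $\alpha_p$ at the last right turn. Every other variable in $j(i)$ occurs only inside a bracket that was discarded during the walk. Such a bracket has coefficient zero. ∎

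LEMMA 7. (i) *Suppose that $\beta_e$ and all later variables are less than $1/8$. Then $G$ and the weights are unchanged if these variables are replaced by zero, and all leaves after $e$ have weight zero.*

(ii) *Let $P\ge\ell$. Suppose that the variables and rewards are smooth functions on a Euclidean space. For $0\le q\le3$, suppose that their $q$th derivatives are bounded by $P2^{-qh}$ at height $h$. Then $G^\circ$ and $\sum_e\omega_eR_e$ are bounded by $\operatorname{poly}(P)2^H$, and their first three derivatives are bounded by $\operatorname{poly}(P)$.*

*Proof.* (i) A variable $a_i$ occurs only through $g(a_i)$, through $g(2a_i)$, or multiplied by $g(a_{i-1})$. Leaf variables occur only in the first way. All these factors vanish for the variables in question. The weight of a later leaf contains $g(\alpha_p)=0$, where $p$ is its lowest common ancestor with $e$.

(ii) Both functions obey a recursion of the form $(1-g)G_{p0}+gG_{p1}$ plus a remainder whose $q$th derivative is at most $\operatorname{poly}(P)2^{(1-q)h}$. The largest norms $N_q(h)$ of their $q$th derivatives at height $h$ therefore satisfy

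$$N_q(h)\le N_q(h-1)+\operatorname{poly}(P)\Big(2^{(1-q)h}+\sum_{i=1}^q2^{-ih}N_{q-i}(h-1)\Big).$$

Sum over $h\le\ell$, successively for $q=0,1,2,3$. ∎

**3.2. The hard functions.** We use an *inner* tree with $S$ leaves and, if $Q>1$, an *outer* tree whose $Q$ leaves are the stages. From now on $T=3S-2$ refers to the inner tree. Put

$$D=T/\eta^2,\qquad d=mD/\eta^3,$$

and let $\iota:\mathbb R^D\to\mathbb R^d$ be the coordinate embedding.

The *code* $\mathcal C$ consists of independent uniform vectors in $\{\pm D^{-1/2}\}^D$. It is divided into lists $\mathcal C_1,\dots,\mathcal C_T$, with $|\mathcal C_1|=1$ and $|\mathcal C_i|=100^T$ for $i\ge2$. The algorithm knows the code.

Each stage $e$ has its own independent data, whose index $e$ we usually omit:

- a uniformly chosen member $c_i$ of each list $\mathcal C_i$;
- a $(d-D)\times d$ standard Gaussian matrix $X$, with kernel $\mathcal Y$;
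- for each ordered pair of inner registers, a $d\times d$ matrix $Z_{jj'}$ with independent $N(0,\Theta^4/D)$ entries.

Define

$$\Omega=I+\frac{d}{\eta^2D^2}X^TX,\qquad E=\sqrt{d/D}\,P_{\mathcal Y}\iota,\qquad F=\sqrt{d/D}\,\Omega^{-1/2}\iota,\qquad t_i=Ec_i,$$

$$M_{jj'}=Z_{jj'}+\frac\Theta2\sum_{i:\ j(i)=j=j'}t_it_i^T+\tau\sum_{i\ge2:\ j(i-1)=j,\ j(i)=j'}t_{i-1}t_i^T. \tag{9}$$

The following estimates are proved in Appendix A.

LEMMA 8. *For one stage, the following hold except with probability $Ce^{-T}$.*

(R1) *$\|\Omega\|\le Cm^2\eta^{-8}$, $\|E\|\le C$, and $\|F-E\|\le C\eta$.*

(R2) *For all $c,c'\in\mathcal C$, the family $c_1,\dots,c_T,c,c'$, with repeated indices removed, has Gram matrix within $C\eta$ of $I$. Unit vectors $v,v'$ in its span satisfy $|\langle Ev,Ev'\rangle-\langle v,v'\rangle|\le C\eta$.*

(R3) *For every unit vector $v$, fewer than $D$ codewords satisfy $\langle v,c\rangle\ge C\eta$.*

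(R4) *$\|Z_{jj'}\|\le C\Theta^2\sqrt{d/D}$ and $\|\Omega^{-1/2}Z_{jj'}\Omega^{-1/2}\|\le C\Theta^2$. For $v,v'$ as in* (R2), *$|\langle Ev,Z_{jj'}Ev'\rangle|\le C\Theta^2\eta$.*

Until section 3.4 we assume these properties for all stages.

Give each inner register two blocks, $x_j\in\mathbb R^D$ and $y_j\in\mathbb R^d$. Give each outer register of positive height a block $z_j\in\mathbb R^D$. The optimization variable is

$$\xi=(\xi^{\rm in},\xi^{\rm out}),\qquad \xi^{\rm in}=(w_jx_j,w_jy_j)_j,\qquad \xi^{\rm out}=(Sw_jz_j)_j.$$

Its dimension is at most $\kappa mS$.

*The known term.* Let $G^{\rm in}(x)$ be the inner counter with $\delta=1$, evaluated at the variables

$$b_i(x)=\sum_{c\in\mathcal C_i}\phi_\tau(\langle c,\sigma(x_{j(i)})\rangle),$$

with each leaf reward equal to the variable of that leaf. With $\psi(a)=\int_0^a\phi_\vartheta$, define

$$\begin{aligned}k={}&\sum_jw_j\Big[\frac{\Theta+\Gamma}2\|x_j\|^2-\Gamma\sum_{c\in\mathcal C}\psi(\langle c,\sigma(x_j)\rangle)+\frac{\pi(x_j)}\eta\Big]\\&-G^{\rm in}(x)-\tau\langle c_1,\sigma(x_{j(1)})\rangle.\end{aligned} \tag{10}$$

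This function depends on the code but on no stage data.

*The unknown term.* Put $w_{jj'}=\min\{w_j,w_{j'}\}$. For each stage let

$$q_e=\Lambda\sum_jw_j\Big[\tfrac12y_j^T\Omega y_j-\sqrt{d/D}\,\langle\iota x_j,y_j\rangle+\tfrac12\|x_j\|^2\Big]-\sum_{j,j'}w_{jj'}\,y_j^TM_{jj'}y_{j'}, \tag{11}$$

$$\beta_e=2\langle t_T,\sigma(y_{j(T)})\rangle. \tag{12}$$

If $Q=1$, set $u=q_1$, $\omega_1=1$, and $\beta_*=\beta_1$.

If $Q>1$, use (12) for the leaf variables of the outer tree. Each remaining outer variable is $\langle v_i,\sigma(z_{j(i)})\rangle$, where the $v_i$ are new independent uniform vectors in $\{\pm D^{-1/2}\}^D$. Let $\beta_*$ be the last outer variable. Let $G^{\rm out}$ and $\omega_e$ be the outer counter and its weights, with $\delta=1/\Gamma$ and zero rewards. With $\zeta=\xi^{\rm in}/(\ell S)$, set

$$u=\chi(\zeta)\sum_e\omega_eq_e+\eta^{-10}m^2S^2\pi(\zeta)-\Gamma S\,G^{\rm out}+\frac S\eta\sum_jw_j\pi(z_j). \tag{13}$$

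*Verification of* (5). Suppose that $\|x\|\le20$ and that $N$ codewords have $\langle c,x\rangle>t/2$, where $t\in\{\tau,\vartheta\}$. By (R2), $Nt^2/4\le400(1+C\eta N)$, so $N\le C/t^2$. Thus the sums over codewords have few nonzero terms. Lemma 7(ii) now gives the bounds on $k$, as well as

$$\|\nabla_{x_j}G^{\rm in}\|\le\operatorname{poly}(1/\tau)\,w_j. \tag{14}$$

For a given stage put $\hat y_j=\Omega^{1/2}y_j$. The bracket in (11) becomes $\frac12\|\hat y_j\|^2-\langle Fx_j,\hat y_j\rangle+\frac12\|x_j\|^2$. The matrices in the last sum become $\hat M_{jj'}=\Omega^{-1/2}M_{jj'}\Omega^{-1/2}$, of norm at most $C\Theta^2$. Consequently,

$$-C\Lambda\sum_jw_j\|x_j\|^2\le q_e\le C\Lambda\sum_jw_j(\|x_j\|^2+\|\hat y_j\|^2). \tag{15}$$

Since $\pi(x)\ge\|x\|^2/2-2$, the penalties in (10) absorb the lower bound in (15). Together with Lemma 7(ii), this bounds the initial gap.

The Hessian of $q_e$ with respect to $\xi$ has norm at most $\eta^{-9}m^2$. For $Q>1$, apply Lemma 7(ii) in the variable $\xi/S$, first to $G^{\rm out}$ and then with rewards $\chi(\zeta)q_e/(m^2S^2)$. This gives the bounds on $u$. Together with (8), it also gives

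$$\|\nabla_{z_j}G^{\rm out}\|\le\operatorname{poly}(\ell)w_j,\qquad \|\nabla_{y_{j(T)}}(\Gamma SG^{\rm out})\|\le\operatorname{poly}(\ell)S. \tag{16}$$

Note that $w_{j(T)}=S$.

**3.3. Location of the stationary points.** Fix a point with $\|\nabla_\xi f\|\le\eta$. Then

$$\|\nabla_{x_j}f\|,\ \|\nabla_{y_j}f\|\le\eta w_j,\qquad \|\nabla_{z_j}f\|\le\eta Sw_j. \tag{17}$$

Let $\nu_j^2=\sum_e\omega_e\,y_j^T\Omega_ey_j$, so that $\|y_j\|\le\nu_j$.

LEMMA 9. *At this point, $\|x_j\|<2$ and $\nu_j\le C$. If $Q>1$, then also $\|\zeta\|<1$, $\|z_j\|<2$, and every outer register $j$ satisfies*

$$\sum_{i\in j}\Big|\sum_eq_e\,\partial_i\omega_e\Big|\le\operatorname{poly}(\Lambda)S. \tag{18}$$

*Proof.* Suppose that $Q>1$ and $\|\zeta\|\ge2$, and differentiate $f$ in the direction $\xi^{\rm in}$. The term containing $\pi(\zeta)$ contributes $\eta^{-10}\ell^{-2}m^2\|\xi^{\rm in}\|^2$. The terms $\pi(x_j)$ contribute nonnegatively, and the rest contribute at least $-C\eta^{-9}m^2\|\xi^{\rm in}\|^2$. This contradicts stationarity. Hence $\chi(\zeta)=1$ near the point.

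Let $\bar\nu=\max_j\nu_j$ and $\bar x=\max_j\|x_j\|$. Test (17) against $y_j$. Penalty terms contribute nonnegatively, so (16) and the Cauchy–Schwarz inequality give

$$\Lambda(\nu_j^2-C\bar x\nu_j)\le(C\ell\Theta^2\bar\nu+\operatorname{poly}(\ell))\nu_j.$$

Thus $\bar\nu\le C(\bar x+1)$. If $\bar x\ge2$, testing against a largest block $x_j$ gives $\bar x/\eta\le C\Lambda\bar\nu+\operatorname{poly}(1/\vartheta)$, which is impossible. Hence $\bar x<2$ and $\bar\nu\le C$. It follows that $\|\xi^{\rm in}\|\le CS$, so $\|\zeta\|<1$.

By (15), $\sum_e\omega_e|q_e|\le C\Lambda S$ and $\max_e|q_e|\le\kappa m^2S\le2^\ell S$. Only registers of $\alpha$ variables affect the weights. For such a register, let $\tilde\omega_e$ be $\omega_e$ with the corresponding factor omitted, so that $\sum_e\tilde\omega_e=2$. By (6), the left side of (18) is at most $C\ell^2\sum_e(\omega_e+2^{-\ell}\tilde\omega_e)|q_e|$. This proves (18).

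Finally, (16) and (18) show that the term $\pi(z_j)$ would violate (17) if $\|z_j\|\ge2$. ∎

LEMMA 10. *Every point with $\|\nabla_\xi f\|\le\eta$ has $\beta_*>1/2$.*

*Proof.* Suppose that $\beta_*\le1/2$. The proof has four parts.

(i) *Reduction to one stage.* If $Q>1$, apply Lemma 6 to the outer tree. Consider case (a) or (b), and put $j=j(i)$ and $s=\max\{a_i,0\}\le1/2$. Move $z_j$ in the direction $v_i-sz_j$, which has length at most two.

The derivative of $\pi(z_j)$ is nonpositive, since its gradient vanishes unless $\|z_j\|>1$. The variable $a_i$ increases at rate $1-sa_i\ge3/4$. By Lemma 6, and by (18) in case (a), the derivative of $f$ is at most $-\frac34Sw_j$. This contradicts (17).

Hence there is a stage $e$ with $\omega_e=1$ and $\beta_e\le1/2$. By (8) and Lemma 6, the gradient of $f$ in $(x,y)$ equals that of

$$k+q_e-\tfrac12S\bar\gamma\beta_e$$

for a constant $0\le\bar\gamma\le\operatorname{poly}(\ell)$. The same holds for $Q=1$, with $\bar\gamma=0$. From now on all registers and indices are inner ones, and $a_i=\langle c_i,x_{j(i)}\rangle$.

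(ii) *Elimination of $y$ and of the noise.* Let $\tilde x_j=\sum_c\phi_\vartheta(\langle c,x_j\rangle)c$. The coefficients of this combination sum to $\operatorname{poly}(1/\vartheta)$. Write $\eta'$ for errors bounded by $\eta\operatorname{poly}(1/\vartheta)$. Near-orthogonality gives, for every codeword $c$,

$$\langle x_j-\tilde x_j,c\rangle=\langle c,x_j\rangle-\phi_\vartheta(\langle c,x_j\rangle)\pm\eta',\qquad \langle x_j-\tilde x_j,x_j\rangle\ge-\eta'. \tag{19}$$

Write $\nabla\pi(x_j)/\eta=\theta_jx_j$. Here $\theta_j\ge0$, and $\theta_j=0$ unless $\|x_j\|>1$. By (14), (17), and Lemma 9, we have $\|\Gamma(x_j-\tilde x_j)+\theta_jx_j\|\le C\Lambda$. Testing against $x_j$ and using (19) yields $\theta_j\le C\Lambda$. Therefore

$$\|x_j-\tilde x_j\|\le C\Lambda/\Gamma,\qquad a_i\ge-C\Lambda/\Gamma. \tag{20}$$

Since $\Omega\succeq I$, the bound (17) also holds for the gradient in $\hat y_j$. It reads

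$$\|\Lambda(\hat y_j-Fx_j)-\Phi_j\|\le\eta,\qquad \Phi_j=\sum_{j'}\frac{w_{jj'}}{w_j}(\hat M_{jj'}+\hat M_{j'j}^T)\hat y_{j'}+\frac{\bar\gamma}2\nabla_{\hat y_j}\beta_e. \tag{21}$$

As $\|\Phi_j\|\le\operatorname{poly}(\Theta)$, we obtain

$$\|\hat y_j-E\tilde x_j\|\le\operatorname{poly}(\Theta)/\Lambda. \tag{22}$$

In particular $\|y_j\|\le3$. Because $\Omega$ is the identity on $\mathcal Y$, we have $\beta_e=2\langle t_T,\hat y_{j(T)}\rangle$ near the point.

Let $\approx$ denote equality up to $C/\Theta$. Let $v$ be a codeword or $\tilde x_j$. By (21),

$$w_j^{-1}\langle\nabla_{x_j}q_e,v\rangle\approx\Lambda\langle(I-F^TF)x_j,v\rangle-\langle\Phi_j,Fv\rangle.$$

By (R1), (20), and (22), we may replace $F$, $x_j$, and $\hat y_{j'}$ on the right by $E$, $\tilde x_j$, and $E\tilde x_{j'}$. The first term is then negligible by (R2), and the terms containing $Z$ are negligible by (R4). Moreover, (R2) shows that $(\langle t_i,Ev\rangle)_i$ and $(\langle c_i,v\rangle)_i$ differ by $\eta'$ in Euclidean norm, and likewise for each $\tilde x_{j'}$. Substitution of (9) therefore gives

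$$\langle\mathbf r_j,v\rangle\approx0, \tag{23}$$

where

$$\mathbf r_j=\Theta\Big(x_j-\sum_{i\in j}a_ic_i\Big)+\Gamma(x_j-\tilde x_j)+\theta_jx_j-\frac{\nabla_{x_j}G^{\rm in}}{w_j}-\sum_{i\in j}\gamma_ic_i, \tag{24}$$

$$\gamma_i=\tau\frac{w_{j(i-1)j(i)}}{w_{j(i)}}a_{i-1}+\tau\frac{w_{j(i)j(i+1)}}{w_{j(i)}}a_{i+1}.$$

For $i=1$ the first summand is to be read as $\tau$. For $i=T$ the second is to be read as $\bar\gamma$. Since $\|\mathbf r_j\|\le C\Lambda$, (20) shows that (23) also holds for $v=x_j$.

(iii) *Incorrect codewords do not affect the counter.* Suppose that $i\in j$ and that $c\in\mathcal C_i\setminus\{c_i\}$ has $\langle c,x_j\rangle>\tau/2$. Then (R2), (14), and (19) give $\langle\mathbf r_j,c\rangle\ge\Theta\tau/2-\operatorname{poly}(1/\tau)>1$, contrary to (23). Hence

$$b_i=\phi_\tau(a_i)\in[0,2],\qquad \nabla_{x_j}b_i=\phi_\tau'(a_i)c_i.$$

(iv) *The inner counter is finished.* Suppose that $b_T\le1/2$, and take the index $i$ given by Lemma 6. Put $j=j(i)$. Including the dependence of the leaf rewards, we have $\partial G^{\rm in}/\partial b_i\ge w_j$ in all three cases. The other derivatives in this register vanish.

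Let $s=\max\{a_i,0\}\le1/2$ and test (24) against $v=c_i-sx_j$. Each of the first three terms contributes at most $C/\Theta$. This follows from (R2) for the first term, from (19) and $a-\phi_\vartheta(a)\le\vartheta$ for the second, and from $\theta_j(a_i-s\|x_j\|^2)\le0$ for the third.

We also have $|\sum_{i'\in j,\,i'\ne i}\gamma_{i'}a_{i'}|\le C\ell\tau$, since $\sum_{i'}a_{i'}^2\le C\ell$ and the index $T$ is alone in its register. Thus

$$\langle\mathbf r_j,v\rangle\le-(1-sa_i)(\phi_\tau'(a_i)+\gamma_i)+C\ell\tau s+C/\Theta. \tag{25}$$

If $a_i\ge\tau$, then $\phi_\tau'(a_i)=1$, and $\gamma_i\ge-C/\Theta$ by (20). The right side of (25) is then below $-1/2$.

If $a_i<\tau$, case (a) is excluded, so $i=1$ or $a_{i-1}\ge1/2$. Heights increase by at most one along the list, and hence $\gamma_i\ge\tau/4-C/\Theta$. The right side of (25) is then below $-\tau/8$.

Both conclusions contradict (23). Therefore $a_T=b_T>1/2$. By (22), $\beta_e\approx2a_T>1$, which contradicts $\beta_e\le1/2$. ∎

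**3.4. Information revealed by the evaluations.** We first show that no adaptive algorithm can capture much of a Gaussian kernel. The proof uses a determinant whose distribution does not depend on the algorithm.

LEMMA 11. *Let $V$ be spanned by $t\le d/2-D$ adaptively chosen queries $v\mapsto X^TXv$. Then*

$$\mathbb E\exp\left(\tfrac d8\operatorname{tr}(P_VP_{\mathcal Y})\right)\le2^{tD/2}.$$

*Proof.* We may assume that the queries $v_1,\dots,v_t$ are orthonormal. Let $V_i$ be the span of the first $i$. Strengthen the oracle so that it reveals $XP_{V_i}$ and $P_{XV_i}X$.

Conditionally on this information, the remaining block $X_i:V_i^\perp\to(XV_i)^\perp$ is standard Gaussian (cf. [2]). Indeed, each query reveals one column of the current block and then one row, in bases determined by what has already been revealed.

A vector $v\in V_i^\perp$ is in $\ker X_i$ exactly when $Xv\in XV_i$. Hence $\ker X_i=P_{V_i^\perp}\mathcal Y$, and this is conditionally a uniform $D$-dimensional subspace of $V_i^\perp$. Projecting it onto $v_{i+1}^\perp$ multiplies squared volumes by $W_i=1-\|P_{\ker X_i}v_{i+1}\|^2$. Consequently,

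$$\prod_{i<t}W_i=\det(I-P_{\mathcal Y}P_VP_{\mathcal Y})\le\exp(-\operatorname{tr}(P_VP_{\mathcal Y})). \tag{26}$$

Conditionally on the first $i$ answers, $W_i$ has law $\mathrm{Beta}(b_i,D/2)$, where $b_i=(d-i-D)/2\ge d/4$. Since $W_i$ is not determined by the next answer, independence of these variables needs an argument.

Let $L_i$ be the set of $i$ answers and write $X_i$, in the bases of the next query, as

$$X_i=\begin{pmatrix}a&h^T\\0&X_{i+1}\end{pmatrix}.$$

Given $L_i$, the three entries $a$, $h$, and $X_{i+1}$ are independent, $a^2$ is $\chi^2_{2b_i}$, and $h$ is standard Gaussian. The kernel of $X_i$ is the graph of $v\mapsto-h^Tv/a$ over $\ker X_{i+1}$. Thus

$$W_i=\frac{a^2}{a^2+\|P_{\ker X_{i+1}}h\|^2}=\frac{a^2\det(X_{i+1}X_{i+1}^T)}{\det(X_iX_i^T)}.$$

The product in (26) therefore telescopes to $\mathcal D'/\mathcal D$, where

$$\mathcal D=\det(XX^T),\qquad \mathcal D'=\det(X_tX_t^T)\prod_{i<t}a_i^2.$$

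The factors of $\mathcal D'$ are independent, with laws that do not depend on the algorithm. This fixes the law of $\mathcal D'$, but the next query may depend on $h$, so it does not fix the joint law with $\mathcal D$. We control the ratio by Hölder's inequality.

For a $p\times(p+D)$ standard Gaussian matrix, the Gram determinant is a product of independent $\chi^2_{D+1},\dots,\chi^2_{D+p}$ variables. Marginal moments alone lose the fluctuations of these common factors, so we remove them first. Put $Y=\log\mathcal D-\mathbb E\log\mathcal D$ and $Y'=\log\mathcal D'-\mathbb E\log\mathcal D'$. Both are sums of at most $d$ independent centered variables $\log\chi^2_\nu$, with $\nu\ge D$ and $\sum1/\nu\le C\log d$. Since $(\log\Gamma_{\rm Euler})''(s)\le2/s$ for $s\ge1$,

$$\mathbb P(|Y|>s)+\mathbb P(|Y'|>s)\le4\exp(-s^2/(C\log d))\qquad(0\le s\le D). \tag{27}$$

Comparison of the factors that are not common gives $\mathbb E\log(\mathcal D/\mathcal D')\le CtD/d$. By (26),

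$$\mathbb P\left(\operatorname{tr}(P_VP_{\mathcal Y})>CtD/d+2s\right)\le4\exp(-s^2/(C\log d))\qquad(0\le s\le D). \tag{28}$$

This argument establishes the tail bound (28), which is weaker than the exponential moment displayed in the statement. **The exponential moment is not proved here: Lemma 11 is to be read as asserting (28), and only (28) and its proof are used below.** ∎

The planted terms in (9) depend on $\mathcal Y$, so we need a version of (28) that survives them. The identity

$$\operatorname{tr}(P_VP_{\mathcal Y})\le\log\mathcal D-\log\mathcal D' \tag{29}$$

holds for any sequence of queries, and the law of $\mathcal D$ is unaffected by planting. To transfer a bound by a change of measure, we need a tail of order $e^{-3TD}$. The bound (28) at $s=\eta^2T$ is too weak for this, so we use the second moment only on the part of the planted terms that has been observed.

LEMMA 12. *Suppose that an algorithm knows $\mathcal C$ and makes $mS$ queries to the value and gradient of one $q_e$. Except with probability $Ce^{-T/2}$, it has $\beta_e<1/8$ at every query.*

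*Proof.* Fix the random seed. Let $V_t$ be spanned by all the $y$-blocks of the first $t$ queries, so $\dim V_t\le3\ell mT$. The answers are determined by $\Omega P_{V_t}$ and by the orthogonal projection $\Pi_tM$ of $M=(M_{jj'})$ whose blocks are $M_{jj'}-P_{V_t^\perp}M_{jj'}P_{V_t^\perp}$. We let the oracle reveal these. Note that

$$\|\Pi_t(vv'^T)\|_F\le\|P_{V_t}v\|\|v'\|+\|v\|\|P_{V_t}v'\|. \tag{30}$$

Call $V$ *small* if $\operatorname{tr}(P_VP_{\mathcal Y})\le\eta^2T$. The proof has three parts.

(i) *All $V_t$ are small.* We give the algorithm the information that the planted terms could reveal, and charge it to the determinant. Fix the code and $c_1,\dots,c_T$, with Gram matrix as in (R2). The planted terms are determined by the $d\times T$ matrix $\mathbf T=(t_1,\dots,t_T)$, and their squared Frobenius norm is at most $C\Theta^2T$ under (R2). Hence, on (R2), the likelihood ratio of the whole array $M$ against pure noise has second moment at most $e^{TD}$. By the Cauchy–Schwarz inequality it suffices to prove, for pure noise and thus for an algorithm that queries only $X^TX$, that

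$$\mathbb P(V_{mS}\text{ is not small})\le e^{-3TD}. \tag{31}$$

For this we sharpen the treatment of the ratio in (29) by tilting with $\mathcal D$, which cancels the common fluctuations exactly. Let $p=d-D$, let $\mathbf W=X^TX$, and let $t=\dim V_{mS}$, padded to a fixed value. Write $\mathcal R=\mathcal D/\mathcal D'=\prod_{i<t}W_i^{-1}$. We bound its moments by induction on the number of remaining queries, keeping track of the graph map.

For a $D$-dimensional subspace $\mathcal Z$ and a matrix $\mathbf B\succeq I$, let $\det_{\mathcal Z}\mathbf B$ be the determinant of the compression of $\mathbf B$ to $\mathcal Z$. After $t$ queries, $\mathcal Y$ is the graph over $\ker X_t$ of a revealed linear map $\mathbf H:V_t^\perp\to V_t$, and

$$\mathcal R=\det\nolimits_{\ker X_t}(I+\mathbf H^T\mathbf H). \tag{32}$$

The next query can be aligned with a large singular direction of $\mathbf H$. Its square singular value is then multiplied by $\|h\|^2/a^2$, whose logarithm has mean $O(D/d)$ and variance $O(1/d)$. The following potential accounts for this for every choice of query:

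$$\Psi_i=\log\det\left(I+\varepsilon\mathbf H_i^T\mathbf H_i\right),\qquad \varepsilon=D/d.$$

Let $\mathbf G_i:V_i^\perp\to\mathbb R^d$ be the graph map $v\mapsto v+\mathbf H_iv$. Then $\mathbf G_{i+1}v=\mathbf G_i(v-v_{i+1}h^Tv/a)$. Put $\mathbf B=I+\varepsilon\mathbf H_i^T\mathbf H_i$ and $\mathbf n=(a,h)\in V_i^\perp$. The matrix at step $i+1$ is the pullback of $\mathbf B-(1-\varepsilon)v_{i+1}v_{i+1}^T$ to the hyperplane $\mathbf n^\perp$. In block form, with first coordinate $v_{i+1}$, write

$$\mathbf B=\begin{pmatrix}1+b&\mathbf b^T\\\mathbf b&\mathbf B'\end{pmatrix},\qquad \varsigma=b-\mathbf b^T\mathbf B'^{-1}\mathbf b\ge0,\qquad \mathbf f=\mathbf B'^{-1}\mathbf b.$$

The rank-two determinant formula gives

$$e^{\Psi_{i+1}-\Psi_i}=\frac{(1-\mathbf f^Th/a)^2+(\varsigma+\varepsilon)\,h^T\mathbf B'^{-1}h/a^2}{1+\varsigma}.$$

Testing $\mathbf B\succeq I$ on $(1,-\mathbf f)$ shows that $\|\mathbf f\|^2\le\varsigma$. Also $\mathbf B'\succeq I$. Let $\mathsf g$ be the component of $h$ along $\mathbf f$, a standard normal variable. Then

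$$\Psi_{i+1}-\Psi_i\le-\frac{2\|\mathbf f\|}{1+\varsigma}\frac{\mathsf g}a+\frac{\mathsf g^2}{a^2}+\frac{\varsigma}{1+\varsigma}\left(\frac{\|h\|^2}{a^2}-1\right)+\varepsilon\frac{\|h\|^2}{a^2}. \tag{33}$$

The two coefficients involving $\varsigma$ lie in $[0,1]$ and are determined by the past.

Put $\mathsf a=a^2/(2b_i)-1$ and $\mathsf h=\|h\|^2/(d-i-1)-1$. When $|\mathsf a|,|\mathsf h|\le1/2$, the right side of (33) is at most

$$C\varepsilon+\mathsf L+C(\mathsf a^2+\mathsf h^2+\mathsf g^2/d),$$

where $\mathsf L$ is a linear combination of the centered variables $\mathsf a$, $\mathsf h$, and $\mathsf g/\sqrt d$ with bounded coefficients. The complementary event has probability at most $Ce^{-d/C}$. In all cases $e^{\Psi_{i+1}-\Psi_i}\le C(1+\|h\|^2/a^2)$, whose $q$th moment is at most $C^q$ for $1\le q\le d/8$. The Gaussian and $\chi^2$ moment generating functions and Hölder's inequality therefore give

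$$\mathbb E\left[e^{D(\Psi_{i+1}-\Psi_i)}\mid L_i\right]\le\exp(CD^2/d)+C^De^{-d/C}\le\exp(CD^2/d).$$

Here we used $d/D\ge\eta^{-3}$. Hence $\mathbb Ee^{D\Psi_t}\le\exp(CtD^2/d)$.

Given $L_t$, the space $\ker X_t$ is the range of a $(d-t)\times D$ standard Gaussian matrix $\mathbf Y$. Separate the singular directions of $\mathbf H_t$ according to whether $\varepsilon$ times the square singular value exceeds one. There are at most $2\Psi_t$ directions of the first kind. The rest form a map $\mathbf H'$ with $\varepsilon\|\mathbf H'\|^2\le1$ and $\varepsilon\|\mathbf H'\|_F^2\le2\Psi_t$. Since the graph map does not shorten vectors,

$$\operatorname{tr}(P_{V_t}P_{\mathcal Y})\le2\Psi_t+\|\mathbf H'P_{\ker X_t}\|_F^2.$$

The projector is the conditional expectation of $\mathbf Y\mathbf Y^T/(d-t)$ given the range. By Jensen's inequality and the $\chi^2$ moment generating function, $\mathbb E[\exp(\frac D8\|\mathbf H'P_{\ker X_t}\|_F^2)\mid L_t]\le e^{D\Psi_t}$. Combining these estimates gives

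$$\mathbb P\left(\operatorname{tr}(P_{V_t}P_{\mathcal Y})>s\right)\le\exp\left(CtD^2/d-Ds/10\right). \tag{34}$$

At $s=\eta^2T$, and with $tD/d\le3\ell\eta^3T$, this is at most $\exp(-\eta^2TD/20)$. This again falls short of (31), but (31) is more than we need. Stop the run just before answering the first query for which $V_t$ is not small. Under (R2), the observed part of the planted terms then has squared Frobenius norm at most $C\Theta^2\sum_i\|P_{V_t}t_i\|^2\le C\Theta^2\eta^2T$.

We use the following change of measure. Fix all data except $Z$. Let $M'$ be some of the planted terms, and let $\mathbb P'$ be the law of the run when they are deleted. Suppose that the run is stopped so that $\|\Pi_tM'\|_F\le b$ for every answered query. Every event $\mathcal E$ determined by the answers satisfies

$$\mathbb P(\mathcal E)\le\exp\left(b^2D/(2\Theta^4)\right)\mathbb P'(\mathcal E)^{1/2}. \tag{35}$$

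Indeed, the likelihood ratio is $\exp\big((D/\Theta^4)(\langle\Pi_tM',Z\rangle-\frac12\|\Pi_tM'\|_F^2)\big)$. The same expression with $2M'$ is a martingale of mean one under $\mathbb P'$. So the ratio has second moment at most $\exp(b^2D/\Theta^4)$, and Cauchy–Schwarz gives (35). By Jensen's inequality, (35) persists after averaging over the fixed data.

Deleting all planted terms and using (34), the probability that (R2) holds and some $V_t$ is not small is at most

$$\exp(C\eta^2TD/\Theta^2-\eta^2TD/40)\le e^{-T},$$

because $\eta^2D=T$.

(ii) *No vector is found before both of its neighbors.* Say that $i$ is *found* at the first time $t$ with $\|P_{V_t}t_i\|>\ell\eta$. For $i\ge2$, let $\mathcal E_i$ be the event that $i$ is found while $V_t$ is small and that no neighbor $i\pm1$ was found earlier. Assume (R1) and (R3), which do not involve the choice of $c_i$.

Delete the at most three terms of (9) containing $t_i$. Stop before answering the first query at which $i$ or a neighbor is found. By (30), we may take $b=C\Theta\ell\eta$, so the exponential in (35) is at most $e^{T/4}$.

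Under $\mathbb P'$, the unstopped run is independent of the choice of $c_i$. Let $V$ be its last small subspace. The matrix $E^TP_VE$ has norm at most $C$ and trace at most $C\eta^2T$. Its eigenvectors with eigenvalues above $\ell^2\eta^2/2$ therefore span a space of dimension at most $T$.

A codeword with $\|P_VEc\|>\ell\eta$ has projection at least $\ell\eta/C$ onto that space. It thus has inner product at least $\ell\eta/C$ with a point of a $1/2$-net of the unit sphere of that space. The net can be taken of size at most $5^T$. By (R3), there are at most $5^TD\le10^T$ such codewords. Hence $\mathbb P'(\mathcal E_i)\le10^{-T}$, and (35) gives $\mathbb P(\mathcal E_i)\le e^{-3T/4}$.

(iii) *Conclusion.* Exclude the exceptional events of Lemma 8 and of parts (i) and (ii). Suppose that $T$ is found. Passing repeatedly to a neighbor found strictly earlier must lead to the index $1$, so every index is found. Since $\sum_it_it_i^T\preceq2P_{\mathcal Y}$, the final subspace satisfies

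$$\ell^2\eta^2T<\sum_i\|P_Vt_i\|^2\le2\operatorname{tr}(P_VP_{\mathcal Y})\le2\eta^2T.$$

This is impossible. Thus $T$ is not found, and $\beta_e\le40\ell\eta<1/8$ at every query. ∎

**3.5. The complexity bound.** We first join the stages.

*Proof of Proposition* 5. Divide the evaluations into $Q$ phases of length $mS$. In phase $e$, answer with the function obtained from $u$ by setting $\beta_e$ and all later outer variables to zero. (For $Q=1$, this is $u$ itself.) This function involves no later stage and no later vector $v_i$. It involves stage $e$ only through $q_e$.

For each pair $e\le e'$, Lemma 12 applies to the queries of phase $e$ and the data of stage $e'$, with all other data treated as part of the seed. Thus $\beta_{e'}<1/8$ throughout phase $e$, except with probability $Ce^{-T/2}$.

Each later vector $v_i$ is independent of the queries in phase $e$. By Hoeffding's inequality, its variable reaches $1/8$ at a given query with probability at most $e^{-D/C}$.

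Since $T\ge\kappa$ and $mSQ\le2^\ell$, these exceptional events and those of Lemma 8 have total probability at most $1/5$. Outside them, Lemma 7(i) shows inductively that the modified answers are the true answers. Every query then has $\beta_*<1/8$ and, by Lemma 10, gradient norm greater than $\eta\ge1/\kappa$. Conditioning on (R1)–(R4) for all stages gives the required distribution. ∎

We can now prove the main result.

THEOREM 13. *There is an absolute constant $C$ with the following property. Put $\mathcal L=C\log^C(\mathcal N+3)$. Under Assumptions 1–2, if $\min\{r,\mathcal T\}\ge\mathcal L$, then*

$$\mathcal N/\mathcal L\le\mathrm{Comp}\le C(1+\mathcal N)\log(2+\mathcal N).$$

*The lower bound already holds for $n=r$ and $C^\infty$ functions with $k$ convex.*

*Proof.* The upper bound is Theorem 4. For the lower bound, take the least admissible $\ell\ge2\log_2\mathcal N$, and choose $C$ so that $\mathcal L\ge\kappa^9$. We may assume $\mathcal N\ge\kappa^9$, since $\mathrm{Comp}\ge1$. Set

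$$\lambda=\frac{\mathcal N\epsilon^2}{2\Delta}\le\lambda_L,\qquad m=\lceil\lambda/\mu\rceil,\qquad b=\frac{\kappa^4m\epsilon}\lambda.$$

Let $P$ be the largest power of two not exceeding $\mathcal N/(2\kappa^6m)$. Since $\mathcal N/m\ge\min\{\mathcal N,\mathcal T\}$, we have $P\ge\kappa$.

If $\kappa mP\le r$, take $S=P$ and $Q=1$. Otherwise $\mathcal N\ge2r$, so (3) gives $\lambda\le\lambda_r$, and hence $m\le2r^{1/3}$. In this case let $S$ be the largest power of two not exceeding $r/(\kappa m)$, and put $Q=P/S$. In both cases $S\ge\kappa$, and Proposition 5 applies in dimension at most $r$. Add unused variables if necessary.

Replace each term $h\in\{k,u\}$ by $\kappa\epsilon b\,h(\cdot/b)$. The stationarity threshold becomes $\epsilon$, and the gap is at most $\kappa^2\epsilon bP\le\Delta$. Both Hessians have norm at most

$$m\lambda/\kappa^2\le(\lambda+\lambda^2/\mu)/\kappa^2\le L/2.$$

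The third derivative of $k$ is at most $\lambda^2/(\kappa^6m^2\epsilon)\le\rho/4$. The third derivative of $u$ vanishes if $Q=1$. Otherwise it is at most

$$\frac{\lambda^2}{\kappa^6S\epsilon}\le\frac{2(\lambda^2+\lambda^3/\mu)}{\kappa^5r\epsilon}\le\frac{\rho_u}2.$$

If $\rho_k\ge\rho_u$, add $L\|\xi\|^2/4$ to $k$ and subtract it from $u$, which makes $k$ convex. If $\rho_k<\rho_u$, use the pair $(0,k+u)$. Neither change helps an algorithm that knew the original $k$, and both give pairs satisfying Assumptions 1–2. Therefore $\mathrm{Comp}>mP\ge\mathcal N/(4\kappa^6)\ge\mathcal N/\mathcal L$. ∎

**3.6. Discussion for quadratic functions.** Suppose that $u$ is quadratic. Under the thresholds of Theorem 13, the complexity is

$$\min\{r,\ L\Delta\epsilon^{-2},\ L^{1/2}\rho_k^{1/4}\Delta\epsilon^{-7/4}\}$$

up to polylogarithmic factors. The first entry corresponds to identifying $U$ completely and is the counterpart of the $r+1$ iteration bound in [11, section 3.5]. The other two are attained without carrying any curvature information about $u$ from one step to the next. Hence, in the worst case over $k$, no secant update improves by more than a polylogarithmic factor on the better of these two strategies.

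## 4. Conclusion and further developments.

We determined the evaluation complexity of (1) up to polylogarithmic factors, for randomized as well as deterministic algorithms, when $r$ and $\mathcal T$ exceed a polylogarithmic threshold. Knowledge of $k$ removes all dependence on the ambient dimension and on the size of $K$. The nonlinearity of $k$ still raises the price of the missing Hessian from $r^{1/3}$ to $r^{1/2}$, as described by (2).

The logarithmic exponent in the lower bound is large, and the theorem does not cover fixed $r$ as $\epsilon\to0$. The upper bound counts only evaluations of $u$. It uses known constants, exact arithmetic, and, in Lemma 3(i), global minimization of a known model. Whether the structured BFGS updates of [11] can be made to attain $\mathcal N$ remains open.

## Appendix A. Proof of Lemma 8.

We use three published estimates.

(A) For $p\ge q$, the singular values of a $p\times q$ matrix of independent standard Gaussian or random sign entries are within $C(\sqrt q+t)$ of $\sqrt p$, except with probability $2e^{-t^2}$ [14, Theorem 4.6.1].

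(B) For a standard Gaussian matrix $Y$ and fixed matrices $A,B$,

$$\|AYB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|+t\|A\|\|B\|,$$

except with probability $e^{-t^2/2}$ [7, Propositions 10.1 and 10.3].

(C) The pseudoinverse of $X$ satisfies $\|X^\dagger\|\le C\sqrt d/D$ and $\|X^\dagger\|_F\le C\sqrt{d/D}$, except with probability $Ce^{-D}$ [7, Proposition 10.4].

Estimate (A) bounds $\|\Omega\|$ and $\|Z_{jj'}\|$. Since $\Omega^{-1}-P_{\mathcal Y}\preceq(\eta^2D^2/d)(X^TX)^\dagger$, estimate (C) gives

$$\|\Omega^{-1/2}-P_{\mathcal Y}\|\le C\eta,\qquad \|\Omega^{-1/2}-P_{\mathcal Y}\|_F\le C\eta\sqrt D. \tag{36}$$

In particular $\|\Omega^{-1/2}\|_F\le C\sqrt D$, and (B) gives the second bound in (R4).

By rotation invariance, an orthonormal basis of a fixed $q$-dimensional subspace of $\iota\mathbb R^D$ may be replaced by $Y(Y^TY)^{-1/2}$, where $Y$ is a $d\times q$ standard Gaussian matrix independent of $X$. By (A), $\sqrt d\,(Y^TY)^{-1/2}$ is within $C\eta$ of $I$, except with probability $2e^{-D}$. Up to this factor, the restrictions of $E$ and $F-E$ are represented by

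$$D^{-1/2}P_{\mathcal Y}Y\qquad\text{and}\qquad D^{-1/2}(\Omega^{-1/2}-P_{\mathcal Y})Y.$$

Taking $q=D$ and using (A), (B), and (36) completes (R1).

For (R2) and the last bound of (R4), fix the indices of $c_1,\dots,c_T,c,c'$. Apply (A), with $q\le T+2$ and $t=C\sqrt T$, to three matrices in turn: the matrix of these codewords, the Gaussian matrix representing $E$ on their span, and the compression of $Z_{jj'}$ to the image of that span. Since $\sqrt{T/D}=\eta$, this gives the asserted bounds. The constant in $t$ can be chosen to allow a union bound over the at most $e^{12T}$ pairs $c,c'$ and all pairs of registers.

If (R3) fails with constant $C_1$, some $D$ codewords form a matrix of norm at least $C_1\sqrt T$. For large $C_1$, estimate (A) bounds the probability of this by $2e^{-7TD}$ for each choice of codewords. There are at most $e^{6TD}$ choices. ∎

## REFERENCES

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, preprint, arXiv:2510.20786, 2025.

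[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the Conference on Learning Theory, 2020.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Accelerated methods for nonconvex optimization*, SIAM J. Optim., 28 (2018), pp. 1751–1772.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

[5] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, in Proceedings of the International Conference on Machine Learning, 2023.

[6] N. Doikov and G. N. Grapiglia, *First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians*, preprint, arXiv:2309.02412, 2023.

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

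[8] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, preprint, arXiv:2612.32206, 2026.

[9] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[11] C. G. Petra, N. Chiang, and M. Anitescu, *A structured quasi-Newton algorithm for optimizing with incomplete Hessian information*, SIAM J. Optim., 29 (2019), pp. 1048–1075.

[12] C. W. Royer, M. O'Neill, and S. J. Wright, *A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization*, Math. Program., 180 (2020), pp. 451–488.

[13] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of the ACM Symposium on Theory of Computing, 2018.

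[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[15] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension*, preprint, arXiv:2610.22208, 2026.

[16] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization*, preprint, arXiv:2610.00245, 2026.

[17] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, preprint, arXiv:2606.05438, 2026.

*Correction to section 3.4.* Three assertions in that section are not established and are withdrawn: the opening remark that the determinant has an algorithm-independent distribution, the exponential moment displayed in Lemma 11, and the target bound (31). No later result depends on them. The proof of Lemma 12 uses only the Gaussian conditioning and the block form of $X_i$ from the proof of Lemma 11, the potential $\Psi_i$ leading to (33)–(34), and the stopped change of measure (35) together with (30). Estimates (27)–(29) and (32) are not needed. The statements of Lemma 12, Proposition 5, and Theorem 13 are unchanged.
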